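# Good news and monotone choice under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a supermodular payoff should take a higher action on learning that the state is high. We determine which attitudes to ambiguity allow this. We consider continuous, strictly monotone preferences that weakly favour mixing with sure payoffs, are updated by the generalized Bayes rule, and satisfy two richness conditions. Such an agent responds monotonically to interval news in every supermodular problem if and only if her utility is additive across events, apart from one concave term in the worst payoff. She therefore cannot display the Ellsberg paradox. If her preference is translation invariant, as maxmin, α-maxmin and variational preferences are, it must be an ε-contamination or a multiplier preference. Separately, with three or more states and known signal likelihoods, a maxmin agent who updates full-support priors one by one always responds monotonically only if her prior is unique.

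**Keywords:** monotone comparative statics, supermodularity, ambiguity, updating, multiplier preferences, sure-thing principle

**JEL Classification:** C61, D81, D83

## 1 Introduction

Consider an urn with 60 balls. Twenty are red, between 10 and 30 are black, and the rest are yellow. A maxmin agent holds a position that pays 30 if the ball drawn is yellow, 0 if it is red, and 10 if it is black. For a price of 5 she can buy a ticket that pays 12 on black. The ticket raises her worst-case expected payoff from 10 to 11, so she wants it. Now she learns that the ball is not yellow, and updates each prior. Every prior assigns a higher probability to black than before. Yet the ticket now lowers her worst-case payoff from 10/3 to 7/3, and she turns it down.

A Bayesian never behaves in this way. If her payoff $u(x,s)$ is supermodular in the action and the state, good news about $s$ raises the optimal $x$. This principle, developed by Karlin and Rubin (1956), Milgrom (1981) and Athey (2002), underlies much of information economics.

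Dziewulski and Quah (2017) extended monotone methods to ambiguity. They showed that a maxmin or α-maxmin agent raises her action when her set of priors rises in the strong set order, and gave a similar result for variational preferences. For multiplier preferences, a likelihood ratio shift in the benchmark suffices. Dziewulski and Quah (2024) replaced the strong set order by the weaker parallelogram order. These results start from a shift in beliefs, and in most applications the cause of the shift is information. For which preferences does information move beliefs in the required way?

**Our results.** We answer this question under five assumptions, set out in Section 2. Preferences are continuous and strictly monotone. They are updated by the generalized Bayes rule, which for a maxmin agent is prior-by-prior updating. They satisfy a condition weaker than uncertainty aversion. Two further assumptions require the environment to be rich. No probabilities or functional form are assumed.

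The Main Theorem, in Section 3, says that news of the form "$s$ lies in this interval" moves actions monotonically in every supermodular problem if and only if the agent ranks acts $f$ by

$$\sum_{z}\phi_{\{f=z\}}(z)+\psi(\min f),$$

where $\phi$ is additive across events and $\psi$ is increasing and concave. A concern for the worst possible payoff is the only departure from additivity that survives.

Section 4 draws the consequences. Under the same assumptions, an agent who makes the Ellsberg choices must sometimes respond perversely to good news (Application 1). Among translation invariant preferences, exactly two families are monotone: ε-contamination and the multiplier preferences of Hansen and Sargent (2001) (Application 2). Application 3 gives a converse to the likelihood ratio result of Dziewulski and Quah. Application 4 dispenses with richness and treats a maxmin agent on a fixed finite state space. Section 5 examines the role of the assumptions.

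It is well known that dynamic consistency and consequentialism lead to Bayesian behaviour (Ghirardato, 2002; see also Epstein and Le Breton, 1993), and Strzalecki (2011) obtains multiplier preferences by adding Savage's axioms to the variational model. We do not assume dynamic consistency or the sure-thing principle. We derive them, up to the worst-case term, from a comparative static. That term has antecedents in Gilboa (1988) and Jaffray (1988). Eichberger, Grant, and Lefort (2012) reach a family containing ε-contamination by requiring Choquet preferences to remain Choquet after updating.

The closest work in spirit is Whitmeyer (2026), who also infers preferences from comparative statics. He studies agents who evaluate payoff distributions, and shows that monotone responses to likelihood ratio shifts, for all single crossing payoffs, force expected utility. Our agents need not have probabilistic beliefs, and the Main Theorem uses only supermodular payoffs and interval news. With single crossing payoffs, one may append an event on which two actions pay almost the same, which leads directly to separability. Supermodularity forbids this, and overcoming that obstacle is the main step of our proof.

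## 2 Basic concepts

Let $\Sigma$ be an algebra of subsets of $\Omega$. An *event* is a non-empty member of $\Sigma$, and all partitions are finite partitions into events. An *act* is a measurable function $f:\Omega\to\mathbb R$ with finitely many values. We identify numbers with constant acts, and write $fEg$ for the act equal to $f$ on $E$ and to $g$ elsewhere.

### 2.1 Preferences and updating

On learning $E$, the agent ranks acts by a certainty equivalent $V_E(f)$ that depends only on the restriction of $f$ to $E$. We write $V=V_\Omega$.

**(A1) Regularity.** $V_E(c)=c$ for constants $c$, and $V_E$ is continuous and strictly increasing in the payoffs on the cells of any partition of $E$.

**(A2) Generalized Bayes rule.** If $V_E(f)=c$, then $V(fEc)=c$.

**(A3) Mixing with certainty.** If $V(f)\ge c$, then $V(\lambda c+(1-\lambda)f)\ge c$ for all $\lambda\in[0,1]$.

**(A4) Small events.** If $V(f)<c$ and $t\in\mathbb R$, there is a partition of $\Omega$ such that $V(tCf)<c$ for every event $C$ contained in a cell.

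**(A5) Compensation.** At least one of the following holds.

- (a) For every event $E\ne\Omega$ and all $m<y$, there is $t$ with $V(mEt)\ge y$.
- (b) For every partition $\mathcal P$ and all $m<y<t$, there is an event $N$ meeting every cell such that $V(mNt)\ge y$, and $V_{E\cap N}(f)=V_E(f)$ for all $\mathcal P$-measurable $E$ and $f$.

Pires (2002) introduced (A2) to characterize prior-by-prior updating. Assumption (A3) holds if $V$ is quasiconcave, that is, uncertainty averse. It also holds if $V$ is positively homogeneous and *translation invariant*, meaning that $V(f+r)=V(f)+r$. It corresponds to the star-shapedness of Castagnoli et al. (2022). Assumption (A4) is one half of postulate P6 in Savage (1954). In (A5), either large prizes can offset any given loss, or there are rare events that are irrelevant to the decision at hand.

Assumptions (A1) and (A2) imply that, for events $F\subseteq E$,

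$$V_F(f)-c\quad\text{and}\quad V_E(fFc)-c\quad\text{have the same sign.}\tag{1}$$

Indeed, if $V_F(f)>c$, some mixture $f'$ of $f$ and $\min\{f,c\}$ has $V_F(f')=c$, so $V(fFc)>V(f'Fc)=c$. The opposite inequality is symmetric. This proves (1) for $E=\Omega$, and the general case follows because $(fFc)Ec=fFc$.

By (1), each $V_E$ is determined by $V$ and inherits (A3), as well as translation invariance when $V$ has it. Also, every event $G$ splits into two events. Otherwise $G$ would lie in a cell of every partition, and (A4) would fail for $f=0$, $t=1$ and $c=V(1G0)$.

### 2.2 The good news property

A *supermodular problem* consists of a finite set $X\subset\mathbb R$ of actions, a measurable state variable $s:\Omega\to S$ with $S\subset\mathbb R$ finite, and a supermodular payoff $u:X\times S\to\mathbb R$. The agent has the *good news property* if, in every supermodular problem,

$$\arg\max_{x\in X}V_{\{a\le s\le b\}}\big(u(x,s)\big)$$

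increases with $(a,b)$ in the strong set order, over those $(a,b)$ for which $\{a\le s\le b\}$ is non-empty.

Our necessity proof uses only the following special case.

**(G)** Let $F\subseteq E$, and suppose that for some number $k$ we have $g-f\ge k$ on $F$ and $g-f\le k$ on $E\setminus F$. Then $V_E(g)\ge V_E(f)$ implies $V_F(g)\ge V_F(f)$.

In words, ruling out the states in which $g$ compares worst with $f$ does not turn the agent against $g$.

### 2.3 Examples

Let $\Omega=[0,1)$, let $\Sigma$ consist of the finite unions of intervals $[a,b)$, and let $P$ be Lebesgue measure. If $V$ is strictly increasing and translation invariant with $V(0)=0$, then $V(fEc)-c$ is continuous and strictly decreasing in $c$. Its zero defines $V_E(f)$, and (A1) and (A2) hold.

**Example 1.** Take a maxmin or α-maxmin preference whose priors have densities in $[1/K,K]$. Or take a variational preference (Maccheroni, Marinacci, and Rustichini, 2006) whose cost is finite only at such priors. For $f\ge g$, the difference $V(f)-V(g)$ lies between $K^{-1}\int(f-g)\,dP$ and $K\int(f-g)\,dP$. Hence (A1)–(A4) and (A5a) hold.

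**Example 2.** The *ε-contamination* preference $V(f)=(1-\varepsilon)\int f\,dP+\varepsilon\min f$, with $0\le\varepsilon<1$, satisfies (A1)–(A4) and (A5a).

**Example 3.** The *multiplier* preference $V(f)=-\theta^{-1}\ln\int e^{-\theta f}dP$, with $\theta>0$, satisfies (A1)–(A4) and (A5b). For $N$, take the same small fraction of every cell.

## 3 Preferences with the good news property

A family of functions $\phi_G:\mathbb R\to\mathbb R$, indexed by events, is an *additive utility* if each is continuous, strictly increasing and zero at zero, and $\phi_{G\cup H}=\phi_G+\phi_H$ for disjoint $G,H$. We set $\phi_\emptyset=0$.

**Main Theorem.** *Under (A1)–(A5), the following are equivalent.*

*(i) The agent has the good news property.*

*(ii) Condition (G) holds.*

*(iii) There are an additive utility $\phi$ and a weakly increasing, concave $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$ such that, for all $E$ and $f$,*

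$$(\phi_E+\psi)\big(V_E(f)\big)=W_E(f):=\sum_{z\in f(E)}\phi_{E\cap\{f=z\}}(z)+\psi\big(\min_E f\big).\tag{2}$$

*The implications (iii) ⇒ (i) ⇒ (ii) do not require (A3)–(A5).*

*Proof that (iii) ⇒ (i).* Take $E,F,f,g,k$ as in (G), with $F\neq E$. We claim that

$$V_E(g)\ge(>)\,V_E(f)\quad\Longrightarrow\quad V_F(g)\ge(>)\,V_F(f).\tag{3}$$

This is immediate if $k>0$, so let $k\le0$. Let $m,m'$ be the minima of $f,g$ on $F$, and $n,n'$ their minima on $E\setminus F$. Then $m'\ge m+k$ and $n'\le n+k$. We have

$$\psi(\min_Eg)-\psi(\min_Ef)\le\psi(m')-\psi(m).$$

For $m\le n$ this follows from monotonicity. For $n<m$, the left side is at most $\psi(n+k)-\psi(n)$, which by concavity is at most $\psi(m+k)-\psi(m)$. Since also $g\le f$ on $E\setminus F$, we obtain $W_E(g)-W_E(f)\le W_F(g)-W_F(f)$, and (3) follows.

Now let $f=u(x,s)$ and $g=u(x',s)$ with $x<x'$. Let $a\le a'$, $b\le b'$ and $E=\{a\le s\le b'\}$. Apply (3) to $F=\{a\le s\le b\}$ with $f$ and $g$ interchanged. Its contrapositive shows that a weak (strict) preference for $g$ on this event persists on $E$. By (3) again, it persists on $\{a'\le s\le b'\}$. The objective therefore has single crossing differences, and (i) follows from Milgrom and Shannon (1994). □

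*Proof that (i) ⇒ (ii).* Take a partition for which $E,F,f,g$ are measurable. Number first the cells outside $E$, then those in $E\setminus F$, and then those in $F$, ordering the last two groups by $g-f$. Redefine $g$ outside $E$ so that $g-f$ increases with the number $s$ of the cell. With $u(0,s)=f$ and $u(1,s)=g$, this is a supermodular problem in which $E=\{s\ge a\}$ and $F=\{s\ge a'\}$ for some $a\le a'$. If action 1 is optimal on $E$, it is optimal on $F$. □

It remains to prove (ii) ⇒ (iii), so assume (A1)–(A5) and (G). Condition (G) lets us extend a strict preference to a larger event, provided the inferior act is penalized on the added states. The idea is to place a very large prize on those states. Mixing slightly with a constant then absorbs the penalty. Large prizes outside the conditioning event are also used, for a different purpose, by Gilboa and Schmeidler (1993) and Cheng (2022).

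**Lemma 1.** *Let $V_E(g)<V_E(f)\le y$. Let $\lambda\in(0,1)$ and $t>y$ be such that $g'=\lambda y+(1-\lambda)g$ satisfies*

$$V_E(g')<V_E(f)\quad\text{and}\quad f-g'\le\lambda(t-y).\tag{4}$$

*Then there is a partition with the following property. Let $B,C\in\Sigma$ be disjoint from $E$ and from each other, with $C$ inside a cell. Let $h$ equal $t$ on $B$, some $z\in[y,t]$ on $C$, and $y$ elsewhere. Then $V(gEh)\ge y$ implies $V(fEh)>y$.*

*Proof.* Let $c=V_E(f)$. By (1), $V(g'Ec)<c$. Take the partition that (A4) provides for this act and the prize $t$. Since $c\le z\le t$, monotonicity and (1) give

$$V_{E\cup C}(g'Ez)<c\le V_{E\cup C}(fEz).$$

Let $D=E\cup C\cup B$ and $h'=h-\lambda(t-y)\mathbf 1_B$. The difference $g'Eh'-fEh$ equals $-\lambda(t-y)$ on $B$, and by (4) it is at least this on $E\cup C$. Hence (G) gives $V_D(g'Eh')<V_D(fEh)$.

Suppose $V(gEh)\ge y$. Since $g'Eh'\ge\lambda y+(1-\lambda)(gEh)$, (A3) gives $V(g'Eh')\ge y$. Both $g'Eh'$ and $fEh$ equal $y$ outside $D$. By (1), $y\le V_D(g'Eh')<V_D(fEh)$, and so $V(fEh)>y$. □

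The next lemma says that an act can be replaced by its conditional certainty equivalent whenever the remaining payoffs are higher.

**Lemma 2.** *Let $F\subseteq E$ and $k=V_F(f)$. If $f\ge k$ on $E\setminus F$, then $V_E(f)=V_E(kFf)$.*

*Proof.* We first show that there are no acts $f,g$, both equal to a constant $y$ outside $F$, with

$$V_F(g)<V_F(f)<y\quad\text{and}\quad V_E(f)<V_E(g).\tag{5}$$

Suppose there are. Then $F\ne E$, and $V_E(g)<y$ by (1).

*We may assume $E\ne\Omega$.* If $E=\Omega$, pick $c$ with $V(f)<c<V(g)$, and pick $r\ge\max(c-g)$. By (A4), there is an event $B$ outside $F$ with $V\big((y+r)Bc\big)<V(g)$. The difference $g-(y+r)Bc$ equals $-r$ on $B$ and is at least $-r$ elsewhere. So (G) gives $V_{\Omega\setminus B}(g)\ge c$. On the other hand, $V(cBf)\le V(f)<c$, so $V_{\Omega\setminus B}(f)<c$ by (1). Thus (5) holds with $\Omega\setminus B$ in place of $E$.

Choose $\lambda$ small and then $t$ large, so that (4) holds both for the triple $(F,f,g)$ and for the triple $(E,g,f)$.

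*We may assume $V(gEt)\ge y$.* Under (A5a), increase $t$. Under (A5b), take a partition for which $E,F,f,g$ are measurable, and take the event $N$ for $m=\min g$. Replace $E,F,f,g$ by $E\cap N$, $F\cap N$, $fNy$, $gNy$. Conditions (4) and (5) are preserved, and now $V(gEt)\ge V(mNt)\ge y$.

Take a common refinement of the two partitions from Lemma 1, and let $C_1,\dots,C_q$ be its non-empty traces on $\Omega\setminus E$. Starting from $h=y$, raise $h$ continuously from $y$ to $t$ on $C_1$, then on $C_2$, and so on. Along this path, $V(gEh)$ moves from $V(g)<y$ to $V(gEt)\ge y$. Stop where $V(gEh)=y$.

Since $f=g=h=y$ on $E\setminus F$, we have $gEh=gFh$ and $fEh=fFh$. Lemma 1 for $(F,f,g)$ gives $V(fEh)>y$. Lemma 1 for $(E,g,f)$ then gives $V(gEh)>y$, a contradiction. So (5) is impossible.

Next suppose $V_F(f)=V_F(g)\le y$. Then $V_E(fFy)=V_E(gFy)$. If the common value is $y$, this is (1). Otherwise, a strict inequality would yield (5) after lowering the preferred act slightly on $F$.

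Finally, take $f$ and $k$ as in the statement. Enlarge $F$ to $E$ by adding the level sets of $f$ in $E\setminus F$ one at a time, in increasing order. At each stage, the certainty equivalent of $kFf$ is at most the next payoff added. By the previous paragraph, $f$ and $kFf$ remain indifferent throughout. □

Lemma 2 supplies enough separability to apply the theorems of Gorman and Debreu on certain boxes of payoffs. In the Appendix we join these local representations and obtain (2).

## 4 Applications

### Application 1: The Ellsberg paradox

The agent makes the *Ellsberg choices* if, for some disjoint events $A,B,C$,

$$V(\mathbf 1_A)>V(\mathbf 1_B)\quad\text{and}\quad V(\mathbf 1_{A\cup C})<V(\mathbf 1_{B\cup C}).$$

She is *dynamically consistent* if $V_E(f)\ge V_E(g)$ is equivalent to $V(fEh)\ge V(gEh)$, for all $E,f,g,h$. This implies the sure-thing principle. Let **(A4′)** be (A4) with both inequalities reversed, which is the other half of Savage's P6.

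**Proposition 1.** *Assume (A1)–(A5). An agent who makes the Ellsberg choices violates the good news property. If (A4′) also holds, the good news property is equivalent to dynamic consistency.*

*Proof.* Under (2), $W_\Omega(\mathbf 1_G)=\phi_G(1)$ for $G\ne\Omega$. This is additive in $G$, which excludes the Ellsberg choices.

Suppose (2) and (A4′) hold, and let $t<c<y$. Some event $C$ has $V(tCy)>c$, so $\phi_\Omega(y)+\psi(t)>\phi_\Omega(c)+\psi(c)$. Letting $c\uparrow y$ gives $\psi(t)\ge\psi(y)$. Hence $\psi=0$, and the agent is dynamically consistent.

Conversely, (G) is trivial for $k>0$. For $k\le0$, its premise gives $V_E(gFf)\ge V_E(g)\ge V_E(f)$, and dynamic consistency yields $V_F(g)\ge V_F(f)$. □

### Application 2: Maxmin, α-maxmin and variational preferences

**Proposition 2.** *Assume (A1)–(A5), and let $V$ be translation invariant. The good news property holds if and only if $V$ is an ε-contamination or a multiplier preference, for some finitely additive probability $P$ that is positive on all events.*

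*Proof.* Suppose (2) holds, and let $F,G$ be disjoint events. For each $r$, the function $(\phi_F+\psi)(k)+\phi_G(y)$ and its translate by $(r,r)$ rank the half-plane $\{k<y\}$ identically. By fact (F4) in the Appendix, there is $a(r)>0$ such that

$$\chi(z+r)-\chi(r)=a(r)\chi(z)\quad\text{for }\chi=\phi_F+\psi\text{ and for }\chi=\phi_G.$$

Two events $G,G'$ whose union is not $\Omega$ share the same $a$, because we can use the same $F$. Passing to subevents shows that $a$ is common to all proper events.

The equation implies that $a$ is continuous and $a(r+r')=a(r)a(r')$, so $a(r)=e^{-\theta r}$. If $\theta=0$, each $\chi$ is a multiple of $w(z)=z$. Otherwise, interchanging $z$ and $r$ shows that each $\chi$ is a multiple of $w(z)=(1-e^{-\theta z})/\theta$. Hence, for some $\varepsilon\in[0,1)$ and some $P$,

$$w\big(V(f)\big)=(1-\varepsilon)\int w(f)\,dP+\varepsilon\,w(\min f).\tag{6}$$

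If $\theta<0$, then $w$ is strictly convex. A non-constant $f$ with $V(f)=0$ then has $V(f/2)<0$, contrary to (A3). If $\theta=0$, we have ε-contamination. If $\theta>0$, then $w$ is bounded above, so (A5a) fails and (A5b) holds. The latter requires $(1-\varepsilon)w(t)+\varepsilon w(m)\ge w(y)$ whenever $m<y<t$. Letting $t\downarrow y$ gives $\varepsilon=0$, a multiplier preference.

Conversely, both families have the form (6), and their updates under (1) satisfy (2). □

In particular, the only preferences in Example 1 with the good news property are the expectations under a single prior.

### Application 3: Likelihood ratio shifts

Let $\pi$ be a finitely additive probability that is positive on events and *convex-ranged*: every event has subevents carrying any given fraction of its probability. Recall that $p'$ dominates $p$ in the likelihood ratio order if $p'(\sigma')p(\sigma)\ge p'(\sigma)p(\sigma')$ whenever $\sigma<\sigma'$.

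Say that the agent *respects likelihood ratios under $\pi$* if the following holds in every supermodular problem. Whenever the $\pi$-distribution of $s$ given $E'$ dominates that given $E$ in this order, the optimal actions on $E'$ dominate those on $E$ in the strong set order. The next result is a converse to Propositions 8 and 9 of Dziewulski and Quah (2017), taken together. It does not assume (A5).

**Proposition 3.** *Assume (A1)–(A4) and (A4′), and let $V$ be translation invariant. If the agent respects likelihood ratios under $\pi$, then $V$ is the expectation under $\pi$ or a multiplier preference with benchmark $\pi$.*

The proof is in the Appendix.

### Application 4: Known signals on a finite state space

Applied models often fix an ordered state space and assume that the signal technology is unambiguous. This setting lacks the richness used so far, but the device of large stakes on unlikely states still works.

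Let $S=\{1,\dots,n\}$, and let $\Lambda$ be a non-empty, compact and convex set of strictly positive priors. After a signal with likelihood vector $L$, a maxmin agent who updates every prior values $f\in\mathbb R^n$ at

$$v(f,L)=\min_{p\in\Lambda}\frac{\sum_ip_iL_if_i}{\sum_ip_iL_i}.$$

Call $\Lambda$ *monotone* if $v(g,L)\ge v(f,L)$ implies $v(g,L')\ge v(f,L')$ whenever $L,L'$ are strictly positive and both $g_i-f_i$ and $L'_i/L_i$ increase weakly with $i$.

**Proposition 4.** *For $n\ge3$, the set $\Lambda$ is monotone if and only if it is a singleton.*

The proof is in the Appendix. Thus any amount of ambiguity about the prior produces a perverse response to some pair of signals. This includes ε-contamination, which is monotone for interval news but not for all noisy signals.

## 5 The role of the assumptions

None of (A2)–(A5) can be dropped from the Main Theorem. Each example below is translation invariant, has the good news property, and satisfies all the assumptions but one. None has the representation (2). Except in Example 6 we use the space of Section 2.3. There, (2) and translation invariance alone imply (6) for some real $\theta$.

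Let $K^\theta_E(f)=-\theta^{-1}\ln\int e^{-\theta f}dP(\cdot\mid E)$, and let $K_E^0$ be the conditional expectation. Each $K^\theta$ satisfies (3). Adding constants to $g$ turns (3) into

$$V_F(g)-V_F(f)\ge V_E(g)-V_E(f)\quad\text{for }E,F,f,g\text{ as in (G)}.\tag{7}$$

This inequality implies (3), and it is preserved by averaging.

**Example 4 (updating).** Let $V_E=(K^0_E+K^1_E)/2$. This is neither a contamination nor a multiplier preference, so by Proposition 2 it violates (A2). It therefore violates (2), which implies (A2).

**Example 5 (mixing).** Let $V_E=(K^{-1}_E+K^1_E)/2$. Then $V_E(f)=c$ exactly when $\int_E\sinh(f-c)\,dP=0$, so (A2) holds. If (6) held, (A5b) would force $\varepsilon=0$, and $V(-f)=-V(f)$ would force $\theta=0$. But $V$ is not linear.

**Example 6 (small events).** Take the three-colour urn with red having probability $1/3$ and black having probability within $\delta$ of $1/3$. For small $\delta>0$, any two priors satisfy $p(i\mid F)\ge p'(i\mid E)$ whenever $i\in F\subsetneq E$. This gives (7), although the maxmin agent makes the Ellsberg choices.

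**Example 7 (compensation).** Let $\kappa(z)=\exp\big(-\min\{z,(1+z)/2\}\big)$ and

$$V_E(f)=m-\ln\frac{Z}{1+P(E)},\qquad m=\min_Ef,\qquad Z=1+\int_E\kappa(f-m)\,dP.$$

We verify (A1)–(A4) and (7) in the Appendix. For $F\ne\Omega$, the function $t\mapsto V(0Ft)$ has a kink at $t=1$, so (6) fails.

Strict monotonicity excludes maxmin preferences whose priors form a small relative entropy or total variation ball around $P$. Under prior-by-prior updating, these violate (G) for a simpler reason. Take $F$ such that $F$ and its complement have positive lower probability. Cut the complement into cells of lower probability zero. Add cells until their union $H\cup B$ first has positive lower probability, with $B$ the last cell added. For small $\eta>0$, the agent prefers $\mathbf 1_{H\cup B}$ to $\eta+\mathbf 1_B$ on $F\cup H\cup B$. The preference reverses when $B$ is ruled out, contrary to (G).

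## Appendix

A *box* is a product of open intervals. Consider the ranking of a box by a continuous, strictly increasing function. A set of coordinates is *separable* if the ranking of those coordinates does not depend on the values at which the others are held. An *additive representation* is a sum of continuous, strictly increasing functions of single coordinates. We use three published results; see also Wakker (1989, Chapter III).

**(F1)** (Gorman, 1968.) If $J,K$ are separable and $J\cap K$, $J\setminus K$, $K\setminus J$ are non-empty, then $J\setminus K$ and the symmetric difference of $J$ and $K$ are separable.

**(F2)** (Debreu, 1960.) With at least three coordinates, if every set is separable, then there is an additive representation.

**(F3)** With at least two coordinates, the components of an additive representation are unique up to a common positive factor and additive constants.

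We also need a consequence of (F3).

**(F4)** Two additive representations of one ranking of $\{(k,y):k<y\}$, whose components vanish at zero, are proportional.

To see this, apply (F3) to small rectangles. The factor is locally constant on the connected half-plane, hence constant. After rescaling, corresponding components differ by a locally constant function on $\mathbb R$ that vanishes at zero.

**Continuation of the proof of the Main Theorem.** First note that, for $F\subseteq E$ and any $y$,

$$V_E(kFy)\to-\infty\quad\text{as }k\to-\infty.\tag{8}$$

Otherwise $V_E(kFy)\ge c$ for some $c$ and all $k$. Apply (A3) with $1-\lambda=1/(c-k)$ and let $k\to-\infty$. This gives $V_E\big((c-1)Fc\big)\ge c$, contrary to (A1).

*Step 1: a representation for each low event.* Fix $F\ne\Omega$ and a partition $G_1,\dots,G_n$ of $\Omega\setminus F$ with $n\ge2$. Identify $(z_0,\dots,z_n)$ with the act paying $z_0$ on $F$ and $z_i$ on $G_i$.

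For a number $k$ and a bounded interval $I=(\alpha,\beta)$, call the pair $(k,I)$, and the box $(-\infty,k)\times I^n$, *admissible* if $V(kF\beta)<\alpha$. This implies $k<\alpha$, and it is preserved when $k$ falls. By (8), every $I$ is admissible with some $k$. By (A1), the intervals admissible with a given $k$ cover $(k,\infty)$.

Let $z$ lie in an admissible box, and let $D$ be the union of $F$ and some of the $G_i$. Then $V(zD\alpha)<\alpha$, so $V_D(z)<\alpha$ by (1). By Lemma 2, $V(z)$ depends on the coordinates in $D$ only through $V_D(z)$, and it increases strictly with that number. So every set of coordinates containing $0$ is separable, and is ranked by the corresponding $V_D$.

By (F1), all other sets are separable too. Singletons are differences of overlapping sets containing $0$, and larger sets are symmetric differences of such sets. By (F2), $V$ has an additive representation on each admissible box.

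To join these, choose $k_1>k_2>\cdots$ with $\big(k_j,(-j,j)\big)$ admissible, and call the boxes $Y_j$. Consecutive ones intersect in a box. By (F3), we can normalize their representations so that the components $i=1,\dots,n$ extend one another. This defines $\phi_1,\dots,\phi_n$ on $\mathbb R$.

Every admissible box meets some $Y_j$ in a box with the same $I$. It therefore has a representation $U(z_0)+\sum_i\phi_i(z_i)$, with $U$ determined up to a constant. For admissible $(k,I)$ and $(k',I')$ with $k\le k'$, the two functions $U$ differ by a constant on $(-\infty,k)$. This follows from (F3) if $I$ meets $I'$. In general, $I$ and $I'$ are linked by a finite chain of overlapping intervals admissible with $k$, since $(k,\infty)$ is connected.

We obtain a single $U_F:\mathbb R\to\mathbb R$ such that $U_F(z_0)+\sum_i\phi_i(z_i)$ represents $V$ on every admissible box. By (F3) and the same overlaps, this system is unique once we require all functions to vanish at zero and $U_F(1)=1$.

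Admissibility does not depend on the partition. By uniqueness, refining the partition leaves $U_F$ unchanged and splits each $\phi_i$ into a sum. This defines functions $\phi^F_G$, additive in the events $G\subseteq\Omega\setminus F$.

*Step 2: acts with two payoffs.* We claim that if $G$ is disjoint from $F$, $k\le y$ and $c=V_{F\cup G}(kFy)$, then

$$U_F(c)+\phi^F_G(c)=U_F(k)+\phi^F_G(y).\tag{9}$$

Let $k<y$. For $z\in[c,y]$, there is a unique $\ell(z)\in[k,c]$ with $V_{F\cup G}(\ell(z)Fz)=c$. The function $\ell$ is continuous, with $\ell(c)=c$ and $\ell(y)=k$.

For $z>c$, the point $(\ell(z),z)$ lies in $(-\infty,k')\times I$ for some admissible $(k',I)$. On that set, $V_{F\cup G}$ is represented by the sum of $U_F$ and $\phi^F_G$. So $U_F(\ell(z))+\phi^F_G(z)$ is locally constant on $(c,y]$. By continuity it is constant on $[c,y]$, which proves (9).

*Step 3: nested low events.* Let $F,G,H$ be disjoint events and $F'=F\cup G$. Given $c<y$, use (8) to find $k<c$ with $V_{F'}(kFy)=c$. By Lemma 2, $V_{F'\cup H}(cF'y)=V_{F'\cup H}(kFy)$. By (9), this is a fixed strictly increasing function of

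$$U_F(k)+\phi^F_G(y)+\phi^F_H(y)=(U_F+\phi^F_G)(c)+\phi^F_H(y).$$

It is also a strictly increasing function of $U_{F'}(c)+\phi_H^{F'}(y)$. By (F4), there is $\gamma>0$ with

$$U_{F'}=\gamma\,(U_F+\phi^F_G)\quad\text{and}\quad\phi^{F'}_H=\gamma\,\phi^F_H.\tag{10}$$

The first equation shows that $\gamma$ does not depend on $H$.

*Step 4: one utility for all events.* From now on we allow each pair $(U_F,\phi^F)$ to be rescaled. Choose disjoint events $F_1,F_2$ whose union is not $\Omega$. By (10), we may assume that $\phi^{F_1}$ and $\phi^{F_2}$ agree on events outside $F_1\cup F_2$. Define

$$\phi_G=\phi^{F_1}_{G\setminus F_1}+\phi^{F_2}_{G\cap F_1}.$$

This is an additive utility that agrees with $\phi^{F_i}$ outside $F_i$.

Given $F\ne\Omega$, choose an event $F_0\subseteq F$ with $F_0\cup F_1\cup F_2\ne\Omega$. This is possible because events split. By (10), $\phi^{F_0}$ is proportional to $\phi$ outside $F_0\cup F_1$, and also outside $F_0\cup F_2$. These two regions overlap and cover $\Omega\setminus F_0$. Hence $\phi^{F_0}$ is proportional to $\phi$, and by (10) so is $\phi^F$.

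Rescale so that $\phi^F$ agrees with $\phi$ for every $F$. Then $\gamma=1$ in (10), so $U_F-\phi_F$ is the same for nested proper events. The chain $F\supseteq F_0\subseteq F_0\cup F_1\supseteq F_1$ shows that it is the same for all of them. Call this continuous function $\psi$.

We prove (2) by induction on the number of values of $f$ on $E$. The case of one value is trivial. Otherwise, let $G$ be the part of $E$ where $f$ takes its largest value $y$. Let $F=E\setminus G$ and $k=V_F(f)$. By Lemma 2, $V_E(f)=V_E(kFy)$. Then (9) gives

$$(\phi_E+\psi)\big(V_E(f)\big)=(\phi_F+\psi)(k)+\phi_G(y)=W_F(f)+\phi_G(y)=W_E(f).$$

*Step 5: the shape of $\psi$.* Every event splits into arbitrarily many events. So it contains events $F$ for which $\phi_F$ varies arbitrarily little on a given bounded interval. Since $\phi_F+\psi=U_F$ is increasing, $\psi$ is weakly increasing.

Suppose $\psi$ is not concave. Then there are $m<m'$ and $\delta>0$ with

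$$\alpha:=\psi(m)-\psi(m-\delta)<\beta:=\psi(m')-\psi(m'-\delta).$$

Fix $y>m'$ and an event $G\ne\Omega$. If we halve both intervals, the inequality persists for the two lower halves or the two upper halves. Repeating this, we may assume that $\beta<\phi_G(y+1)-\phi_G(y)$. Choose $d>0$ with

$$\alpha<\phi_G(y+d)-\phi_G(y)<\beta.$$

Take disjoint events $B,H$ outside $G$. On $(B,H,G)$, let $f=(m,m',y)$ and $g=(m-\delta,m'-\delta,y+d)$. Let $F=H\cup G$ and $E=B\cup F$. Then $W_F(g)<W_F(f)$. But if $\phi_B$ and $\phi_H$ vary little enough, $W_E(g)>W_E(f)$. This contradicts (G) with $k=-\delta$. □

**Proof of Proposition 3.** Interval news is ordered by likelihood ratios, so the good news property holds.

Suppose $E$ and $E'$ induce the same $\pi$-conditional distribution on a partition $\mathcal P$. Then $V_E(f)=V_{E'}(f)$ for every $\mathcal P$-measurable $f$. To see this, number the cells in increasing order of $f$, and let the agent choose between a constant and $f$. Each of the two distributions dominates the other, so $f$ is optimal on $E$ exactly when it is optimal on $E'$.

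We now verify (A5b). Let $\mathcal P=\{G_1,\dots,G_n\}$ and $m<y<t$. Starting from the constant act $t$ and applying (A4′) $n$ times, we find events $C_i\subseteq G_i$ whose union $N$ has $V(mNt)>y$. Shrink them until $\pi(C_i)/\pi(G_i)$ is the same for all $i$. By the previous paragraph, $N$ has the required properties. The proof of Proposition 2 now gives (6) with $\theta\ge0$, and (A5b) forces $\varepsilon=0$.

It remains to show that $P=\pi$. If $D,G,H$ are disjoint events with $\pi(G)=\pi(H)$, then $V_{D\cup G}(\mathbf 1_D)=V_{D\cup H}(\mathbf 1_D)$, so $P(G)=P(H)$. Hence any partition into at least three cells of equal $\pi$-probability has cells of equal $P$-probability. By convex range, $P$ and $\pi$ agree wherever $\pi$ is rational, and by monotonicity they agree everywhere. □

**Proof of Proposition 4.** A singleton is monotone, because the posterior rises in the sense of first order stochastic dominance. Conversely, let $\Lambda$ be monotone. Adding constants to $g$ gives

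$$v(g,L')-v(f,L')\ge v(g,L)-v(f,L).\tag{11}$$

Take three consecutive states and relabel them $1,2,3$. For $\alpha,\beta,\delta>0$, let $L=(\alpha,\beta,0)$ and $L'=(\alpha,\beta,\delta)$, both zero at all other states. Inequality (11) extends to this pair by continuity. Indeed, replace $(L_i,L_i')$ by $(\eta,\eta)$ below the triple, by $(\eta,\delta)$ at state 3, and by $(\eta^2,\delta\eta)$ above it, and let $\eta\downarrow0$.

For $\tau=\pm1$, let $f=(0,-1,\tau/\delta)$ on the triple. Let $g-f$ be $0$ up to state 1 and $1$ from state 2 on. Write

$$q(p)=\frac{\beta p_2}{\alpha p_1+\beta p_2},\qquad\rho(p)=\frac{p_3}{\alpha p_1+\beta p_2}.$$

As $\delta\downarrow0$, (11) becomes

$$\min_\Lambda(\tau\rho-q)\le\min_\Lambda\tau\rho-\max_\Lambda q.$$

So some prior minimizes $\tau\rho$ and maximizes $q$ at the same time.

Let $a=p_2/p_1$ and $b=p_3/p_2$, and denote their extremes on $\Lambda$ by $\underline a,\bar a,\underline b,\bar b$. Maximizing $q$ means maximizing $a$. Letting $(\alpha,\beta)$ tend to $(1,0)$ or $(0,1)$ and using compactness, we find that each extreme of $ab$ and of $b$ is attained at a prior with $a=\bar a$.

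Inequality (11) is unchanged if we reverse the order of the states, interchange $f$ with $g$, and interchange $L$ with $L'$. Hence each extreme of $ab$ and of $a$ is attained at a prior with $b=\underline b$.

The first conclusion gives $\min ab\ge\bar a\,\underline b$, and the second gives $\min ab\le\underline a\,\underline b$. So $a$ is constant on $\Lambda$. Since $\max ab$ is attained where $b=\underline b$, the ratio $b$ is constant too. This holds for every consecutive triple, so $\Lambda$ is a singleton. □

**Details of Example 7.** Let $c=V_E(f)$. Since $0\le c-m\le\ln2<1$, we have $\kappa(c-m)=Z/(1+P(E))$, which gives (A2). The number $e^{-V_E(f)}$ is a weighted average of $e^{-m}$ and the values of $\exp\big(-\min\{f,(1+f+m)/2\}\big)$ on $E$. So $V_E$ is continuous, strictly increasing and concave. Raising $f$ on a sufficiently small event leaves $m$ unchanged and changes $Z$ little, which gives (A4).

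Fix a partition, and an act whose payoffs on the cells are distinct and never differ by exactly 1. The derivative of $V_E$ with respect to the payoff $z$ on a cell $G$, other than the worst cell, is $P(G)\,|\kappa'(z-m)|/Z$. The derivatives sum to one. As $\kappa/2\le|\kappa'|\le\kappa$, the derivative for the worst cell is $M/Z$ with $M\ge1$, so it is at least $1/2$.

Deleting a cell from $E$ weakly raises all the remaining derivatives. There are two cases.

- If the cell is not the worst, $Z$ falls by some amount and $M$ falls by at most half of that amount.
- If it is the worst, first raise its payoff $m$ to the next lowest payoff. This raises each $\ln|\kappa'(z-m)|$ at rate at least $1/2$, and raises $\ln Z$ at rate at most $(Z-1)/Z\le1/2$. Then delete the cell. This lowers $Z$ and raises the numerator of the new worst cell to at least one.

Hence, for $F\subseteq E$, the derivatives of $V_F$ on the cells of $F$ are at least those of $V_E$. Integrating along the segment from $f$ to $g$ gives (7) for generic $f$, with $g-f$ held fixed. The general case follows by continuity. □
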